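# Finite-Hop Flat Outputs for Networks: Localizability and Distributed Feedback Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a network has a flat output such that both the output and the flatness diffeomorphism can be evaluated within a number of hops that does not grow with the network. We consider subsystems of bounded dimension on bounded-degree hyperfinite graphs, such as planar graphs and graphs of polynomial growth. We assume neither triangular coupling nor translation invariance. For linear networks, a finite-hop flat output exists if and only if the network is localizable, meaning that a disturbance at any node can be removed without spreading beyond a fixed radius. For nonlinear networks near an equilibrium, we characterize when a finite-hop static feedback and change of coordinates produce decoupled integrator chains of a common length. This happens exactly when the classical involutivity condition holds and the inverse of the nonlinear controllability matrix has bounded bandwidth in the graph. The nonlinear result holds on all bounded-degree graphs if the controller may simulate additional integrator chains. Both results rest on a completion theorem for finite-hop maps. An example shows that the linear criterion is not sufficient for nonlinear networks.

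## 1 Introduction

Differential flatness [1] reduces planning and tracking to problems about chains of integrators. For a large network, this reduction is useful only if each subsystem can carry out its part with nearby information. Yang, Welde, and Matni [2] studied this requirement for pure-feedback subsystems. They showed that lower-triangular coupling preserves the flat outputs of the subsystems. Under a stronger triangularity condition, each input can be computed from an $r$-hop neighborhood, where $r$ is the relative degree. Without that condition, an input may depend on the whole network.

Those conditions are sufficient, and they concern one prescribed output. A network has many flat outputs, and one of them may be local when the obvious one is not. We therefore ask which networks have *some* flat output that is local in both directions. Without locality, there are two classical answers. A linear system is flat exactly when it is controllable [1], and static feedback linearizability is decided by the Jakubczyk–Respondek conditions [3, 4, 5]. Their proofs complete bases and integrate distributions, and both operations can couple every node to every other. We prove finite-hop counterparts of both theorems.

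### 1.1 Related Work

**Flatness of Networks.** Besides [2], Menara et al. [6] give graph conditions for feedback linearization, and Zelazo and Faulwasser [7] study flatness of consensus networks with one input. These works do not characterize when a flat output can be chosen with a hop count independent of network size.

**Localized Control.** Localizability comes from system level synthesis [8], which describes localized closed loops by an affine equation. Jensen and Bamieh [9] solve that equation explicitly for special classes of plants. For translation-invariant linear systems on a lattice, a right-invertible system matrix can be completed to an invertible one by the Quillen–Suslin theorem and its Laurent version [10, 11, 12]. That argument needs a commutative ring of shifts, which a heterogeneous network lacks. Our construction needs no symmetry, and it does not preserve symmetry when there is some.

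**Bounded-Range Algebra.** Bounded $K$-theory [13] studies bounded-range matrices up to the addition of auxiliary variables. The exchange step in our completion theorem is a form of Whitehead's lemma. The idea of finding the auxiliary variables inside the system has a precedent in ancilla removal for quantum cellular automata [14]. Our graph partition is a form of uniform local amenability [15].

### 1.2 Contributions

The following results hold for bounded-degree hyperfinite graphs with boundedly many variables per node.

- **Linear Networks:** Finite-hop flatness is equivalent to localizability (Theorem 2). If every node is actuated and the graphs have subexponential growth, the hop count exceeds the localization radius by at most a constant (Corollary 3).
- **Nonlinear Networks:** We give necessary and sufficient conditions for finite-hop static feedback linearization with a common relative degree near an equilibrium (Theorem 4). With auxiliary integrator chains, hyperfiniteness is not needed.
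- **Distributed Control:** Under uniform bounds on the data, the resulting nonlinear controller has a region of attraction and a convergence estimate independent of network size (Corollary 7).

Section 6 shows that an arbitrarily small nonlinearity can force every flat output to be nonlocal. It also applies the linear criterion to quadrotor downwash.

### 1.3 Notation

We write $Dh$ for the Jacobian of $h$ and $L_Fh=Dh\,F$ for its derivative along a vector field $F$. The Lie bracket is $[X,F]=DF\,X-DX\,F$. A polynomial matrix in $s$ acts on signals with $s=d/dt$. Distances and balls refer to the undirected graph of the network, and $\|\cdot\|$ is the maximum norm.

## 2 Problem Formulation

Consider a graph with $N$ nodes. Node $i$ has state $x^i\in\mathbb R^{n_i}$ and input $u^i\in\mathbb R^{m_i}$, where $n_i\ge1$ and $m_i\ge0$. The joint dynamics are

$$\dot x=f(x,u),\qquad f(0,0)=0,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

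Here $f$ is smooth, and $f^i$ depends only on the variables of node $i$ and its neighbors. We put $z=(x,u)$.

All statements concern a *family* of such networks, and *bounded* means bounded by a constant common to the family. Smooth maps are considered near the origin. The neighborhood may depend on the network until Section 5.

**Assumption 1 (Bounded Local Size).** The node degrees and the dimensions $n_i+m_i$ are bounded.

This assumption is in force throughout. The next one is invoked where it is needed.

**Assumption 2 (Hyperfiniteness).** For every $\eta>0$ there is an $L$ such that every induced subgraph $H$ of every graph in the family can be split into components of at most $L$ nodes by deleting at most $\eta|H|$ nodes.

This holds for planar graphs and for graphs excluding a fixed minor [16, 17]. It also holds under subexponential growth, that is, when balls of radius $\rho$ have size $e^{o(\rho)}$ uniformly in the family. In that case one grows a ball until its next shell is relatively small, deletes the shell, and repeats. In particular, it covers vehicles in space with a minimum separation and a bounded interaction distance. It fails for expanders.

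Each scalar component of every vector below is assigned to a node, with boundedly many components per node. Time derivatives inherit the assignment.

**Definition 1 (Finite-Hop Maps).** A matrix has *width* at most $R$ if its $(a,b)$ entry is zero whenever $a$ and $b$ are more than $R$ hops apart. A map has *range* at most $R$ if each component depends only on arguments within $R$ hops. For a smooth map on a box, this means that its Jacobian has width at most $R$ everywhere.

A map is *finite-hop* if its range is bounded. A matrix function is finite-hop if its width is bounded and each entry depends only on variables at bounded distance. A *finite-hop isomorphism* is a finite-hop map with a finite-hop inverse.

**Definition 2 (Finite-Hop Flatness).** The family is *finite-hop flat* if there are a bounded $k$ and finite-hop maps

$$y=h(z,\dot z,\dots,z^{(k)}),\qquad z=\Phi(y,\dot y,\dots,y^{(k)})$$

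that vanish at zero and, near the zero jets, are mutually inverse between trajectories of (1) and arbitrary smooth curves $y$.

Our goal is to decide from the dynamics whether such maps exist. We first prove a completion theorem in Section 3. We apply it to linear and nonlinear networks in Section 4, and obtain controllers in Section 5.

## 3 Locality-Preserving Completion

Finite-hop objects are closed under a bounded number of sums, products, compositions, and differentiations. We use two further facts.

*Inverses.* If $M(z)$ is finite-hop and $M(z)^{-1}$ has bounded width at every point, then $M^{-1}$ is finite-hop. This follows from $\partial_aM^{-1}=-M^{-1}(\partial_aM)M^{-1}$.

*Product flows.* Let vector fields $V_j$ be the columns of a finite-hop matrix function. Each one moves, and depends on, only the variables in a ball of bounded radius. Color the fields with boundedly many colors so that fields of the same color have disjoint balls. Compose their flows, for times $c_j$, one color after another. We call the result $\tau_c$ their *product flow*. Both $\tau_c(z)$ and $\tau_c^{-1}(z)$ are finite-hop in $(c,z)$.

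Hyperfiniteness enters only through the following lemma, which is proved in the Appendix.

**Lemma 1.** Let Assumption 2 hold, and fix $\ell\ge1$ and $\varepsilon\in(0,1]$. Every set of nodes can be partitioned into sets $W_1,Z_1,W_2,Z_2,\dots$ such that

1. distinct $W_\alpha$ are more than $\ell$ hops apart,
2. each $W_\alpha\cup Z_\alpha$ has bounded diameter, and
3. $|Z_\alpha|\le\varepsilon|W_\alpha|$.

We treat two cases together. In the *linear case*, $p$ is a matrix over a principal ideal domain, and $Dp$ and $Dp(0)$ both mean $p$. In the *smooth case*, $p$ is a smooth map with $p(0)=0$.

**Theorem 1 (Completion).** Let Assumption 2 hold and let $p$ be finite-hop. Suppose that

1. $Dp\,S=I$ identically for some finite-hop $S$, and
2. for some bounded $\rho$, every ball of radius $\rho$ supports a nonzero vector of $\ker Dp(0)$.

Then there is a $q$ such that $(p,q)$ is a finite-hop isomorphism.

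In the linear case, if $S$ has width $R$, then $(p,q)$ and its inverse have width at most $R+c_0$, where $c_0$ does not depend on $S$. Over $\mathbb R[s]$, their degrees are bounded if those of $p$, $S$, and the kernel vectors are bounded.

*Proof.* We find variables on which $p$ does not depend, turn most components of $p$ into coordinates one cell at a time, and exchange the remaining components for the spare variables.

*Step 1: Spare variables.* Let $v$ be the kernel vector given by condition 2 at some node.

In the linear case, divide $v$ by the greatest common divisor of its entries. It then extends to a basis of the vectors supported in its ball.

In the smooth case, put $V(z)=(I-S(z)Dp(z))v$. Then $V(0)=v\ne0$ and $Dp\,V=0$. The field $V$ moves, and depends on, only the variables in a ball of bounded radius. Straighten it by the flow-box theorem in those variables.

In either case, a change of variables inside a ball of bounded radius $\rho_1$ makes $p$ independent of one variable. In the linear case $\rho_1=\rho$.

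Choose a maximal set $\mathcal C$ of nodes that are pairwise more than $2\rho_1$ apart, and make these changes simultaneously at all nodes of $\mathcal C$. The balls are disjoint, so this is a finite-hop isomorphism $z\mapsto(a,w)$. There is one spare variable $a_c$ for each $c\in\mathcal C$, and $p=p(w)$.

Express $S$ in the new variables and delete its $a$-rows. In the smooth case, also set $a=0$. The result is a finite-hop right inverse of $D_wp$, which we again call $S$.

*Step 2: Completion in cells.* Every node is within $2\rho_1$ of $\mathcal C$. Assign each component of $p$ to a nearest point of $\mathcal C$. Each $c\in\mathcal C$ receives at most $\nu$ components, and they involve only variables within $\rho_2$ hops of $c$. Here $\nu\ge1$ and $\rho_2\ge1$ are bounded.

Apply Lemma 1 to $\mathcal C$ with $\ell=2\rho_2$ and $\varepsilon=1/\nu$. Write $p=(p',p'')$, where $p'$ collects the components assigned to the sets $W_\alpha$, and $p''$ those assigned to the sets $Z_\alpha$.

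The components belonging to $W_\alpha$ depend only on the $w$-variables within $\rho_2$ hops of $W_\alpha$. These sets of variables are disjoint and have bounded diameter. Each such block of $p'$ has a right-invertible Jacobian, so it can be completed to an invertible map of its own variables. In the smooth case this is the submersion theorem. In the linear case, the kernel of the block is a free direct summand. Leaving all other variables unchanged, we obtain a finite-hop isomorphism

$$w\longmapsto(p'(w),q'(w)). \tag{2}$$

*Step 3: Exchange.* At most $\nu|Z_\alpha|\le|W_\alpha|$ components of $p''$ belong to $Z_\alpha$. We can therefore match each component of $p''$ to its own spare variable at bounded distance. Write $a=(a',a'')$, where $a''$ consists of the matched variables.

Let $S''$ be the columns of $S$ corresponding to $p''$. Let $\tau_c$ be their product flow in the smooth case, and let $\tau_c(w)=w+S''c$ in the linear case. Since $Dp\,S=I$,

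$$p'\circ\tau_c=p',\qquad p''\circ\tau_c=p''+c.$$

Define a map $(a'',w)\mapsto(b,\tilde w)$ by

$$b=p''(w),\qquad \tilde w=\tau_{a''-p''(w)}(w). \tag{3}$$

It is a finite-hop isomorphism, with inverse

$$a''=p''(\tilde w),\qquad w=\tau^{-1}_{p''(\tilde w)-b}(\tilde w). \tag{4}$$

Now apply (2) to $\tilde w$. Since $p'(\tilde w)=p'(w)$, the composite isomorphism is

$$(a',a'',w)\longmapsto\big(p'(w),\ p''(w),\ a',\ q'(\tilde w)\big).$$

Thus $q=(a',q'(\tilde w))$ has the required property.

In the linear case, the changes of variables in Steps 1 and 2 do not depend on $S$, and $S$ occurs once in each of (3) and (4). This gives the bound $R+c_0$. Over $\mathbb R[s]$, Steps 1 and 2 apply the Euclidean algorithm to matrices of bounded size and degree, so the resulting degrees are bounded. ∎

## 4 Existence of Finite-Hop Flat Outputs

### 4.1 Linear Networks

Let $f(x,u)=Ax+Bu$, and put $T(s)=[\,sI-A,\ -B\,]$. We use the continuous-time form of the notion in [8].

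**Definition 3 (Localizability).** The network is *$R$-localizable* if every initial state supported at one node can be steered to zero in finite time, with $x(t)$ and $u(t)$ supported within $R$ hops of that node at all times.

**Theorem 2.** Under Assumption 2, the following are equivalent for a family of linear networks.

- **(a)** The networks are $R$-localizable for a bounded $R$.
- **(b)** $T(s)$ has a polynomial right inverse of bounded width.
- **(c)** The family is finite-hop flat.
- **(d)** There is a dynamic feedback
 $$\dot\zeta=A_1x+A_2\zeta+B_1v,\qquad u=A_3x+A_4\zeta,$$
 with matrices of bounded width, whose closed loop is taken by a linear finite-hop isomorphism to decoupled integrator chains $y^{(k+1)}=v$ with $k$ bounded.

*Proof.* **(a) ⇒ (b).** Steer a standard basis vector $e_a$ to zero, and set $u=0$ afterwards. The Laplace transform $\hat z$ of this trajectory is entire, is supported within $R$ hops of $a$, and satisfies $T(s)\hat z(s)=e_a$.

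Restrict $T$ to the columns in this ball and put it in Smith form. The equation becomes a list of scalar equations $d_j(s)\xi_j(s)=b_j(s)$ with real polynomials $d_j$ and $b_j$. An entire solution exists only if each $d_j$ divides $b_j$. Hence there is a polynomial solution supported in the same ball. These solutions are the columns of a right inverse $S$ of width at most $R$.

**(b) ⇒ (c).** Each column of $S$ solves a polynomial system of bounded size and degree one. By the Smith form, it can be chosen with bounded degree.

Put $\Pi=I-ST$, so that $T\Pi=0$. The row of $\Pi$ indexed by a state $x_a$ is nonzero. Otherwise the corresponding row $S_a$ of $S$ would satisfy $S_a(s)(sI-A)=e_a^\top$, which is impossible by degree. Thus near every node there is a nonzero column of $\Pi$, and it is a kernel vector with bounded support radius and degree.

Theorem 1 over $\mathbb R[s]$ gives a matrix $Q$ such that

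$$\begin{bmatrix}T\\ Q\end{bmatrix}^{-1}=\begin{bmatrix}S_1&\Phi\end{bmatrix},$$

where all blocks are polynomial with bounded width and degree. The maps $y=Qz$ and $z=\Phi y$ are mutually inverse between solutions of $Tz=0$ and arbitrary curves.

**(c) ⇒ (d).** Linearizing $h$ and $\Phi$ at zero preserves Definition 2, so we may take them linear. With $\bar y=(y,\dots,y^{(k)})$, write

$$x=\Phi_x\bar y,\qquad u=\Phi_u\bar y,$$

where $\Phi_x$ and $\Phi_u$ are real matrices.

The matrix $\Phi_x$ has a right inverse of bounded width. It sends $x_0$ to the value $\bar y(0)$ along the trajectory $(e^{At}x_0,0)$, which involves only the powers $A^j$ with $j\le2k$.

Also, $\Phi_x$ does not involve $y^{(k)}$, because $\dot x=Ax+Bu$ does not involve $y^{(k+1)}$. Every node is at bounded distance from some component of $y$. The coordinate vectors of $y^{(k)}$ therefore verify condition 2 of Theorem 1.

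That theorem, now over $\mathbb R$, gives a finite-hop isomorphism $\bar y\mapsto(x,\zeta)=(\Phi_x\bar y,Q_1\bar y)$. Regard $\bar y$ as a function of $(x,\zeta)$ and set

$$u=\Phi_u\bar y,\qquad \dot\zeta=Q_1(\dot y,\dots,y^{(k)},v).$$

Since $A\Phi_x\bar y+B\Phi_u\bar y=\Phi_x(\dot y,\dots,y^{(k)},v)$ identically, the closed loop is $y^{(k+1)}=v$.

**(d) ⇒ (a).** An initial condition $(x_0,0)$ supported at one node excites only chains at bounded distance. Steer those chains to zero and leave the others at rest. ∎

**Corollary 3.** Suppose that the graphs have subexponential growth and every node has an input. Then an $R$-localizable linear network has a flat output for which $h$ and $\Phi$ have range at most $R+c_0$. The constant $c_0$ depends only on the growth bound and on the bounds in Assumption 1.

*Proof.* Let $\nu$ bound the $n_i$, and let $B_\rho$ be the ball of radius $\rho$ about a given node. Subexponential growth gives a bounded $\rho$ with $\nu|B_{\rho+1}\setminus B_\rho|<|B_\rho|$. For $z$ supported in $B_\rho$, the system $Tz=0$ then has more unknowns than nontrivial equations. Condition 2 of Theorem 1 thus holds with a radius independent of $R$. Apply that theorem with the right inverse of width $R$ constructed above. ∎

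### 4.2 Nonlinear Networks

As in [2], we consider a common relative degree $r\ge1$, so that $n=rm$. No pure-feedback form is assumed. Let $F=(f,0)$, regarded as a vector field in $z$.

**Definition 4 (Finite-Hop Linearizability).** The family is *finite-hop linearizable with relative degree $r$* if there is a map $h(x)$ with $m$ components and $h(0)=0$ such that $h,\dots,L_F^{r-1}h$ do not depend on $u$ and

$$\Lambda=(h,L_Fh,\dots,L_F^rh)$$

is a finite-hop isomorphism.

In this case $y=h(x)$ satisfies $(y,\dots,y^{(r)})=\Lambda(z)$. It is a finite-hop flat output, and $v=L_F^rh(x,u)$ defines a linearizing static feedback.

Let $X_0$ be the matrix whose columns are the fields $\partial/\partial u_j$, and define $X_{k+1}=[X_k,F]$ column by column. Put

$$\mathbf X=[X_0,\dots,X_{r-1}],\qquad \mathcal K=[\mathbf X,X_r]=\begin{bmatrix}0&K\\ I&0\end{bmatrix}.$$

These matrix functions are finite-hop. The $n\times n$ matrix $K(z)$ is the nonlinear controllability matrix. For a linear network it is $[B,AB,\dots,A^{r-1}B]$. Consider the following conditions, required at all points near the origin.

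- **(I)** The distribution $\mathcal D$ spanned by the columns of $\mathbf X$ is involutive.
- **(K)** The matrix $K(z)$ is invertible, and $K(z)^{-1}$ has bounded width.

Without the width bound, these are the classical conditions for equal controllability indices [3, 4, 5].

**Theorem 4.** Under Assumption 2, a family with $n=rm$ is finite-hop linearizable with relative degree $r$ if and only if (I) and (K) hold.

Without Assumption 2, conditions (I) and (K) hold if and only if the family becomes finite-hop linearizable with relative degree $r$ after adjoining, at each scalar input, $r$ uncoupled chains of $r$ integrators, each with its own input.

*Proof.* For any map $\phi$ we have $D(L_F\phi)X_k=D\phi\,X_{k+1}+L_F(D\phi\,X_k)$. By induction, if $D\phi\,X_k=0$ for all $k<d$, then

$$D(L_F^l\phi)X_k=\begin{cases}0,&k+l<d,\\ D\phi\,X_d,&k+l=d.\end{cases} \tag{5}$$

The same conclusion holds if $D(L_F^l\phi)X_0=0$ for all $l<d$.

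We also use the following consequence of back substitution. Suppose that a matrix of bounded width is block anti-triangular with boundedly many blocks. If its anti-diagonal blocks have inverses of bounded width, then so does the whole matrix.

**Necessity.** Apply (5) to $h$ with $d=r$. The matrix $D\Lambda\,\mathcal K$ is block anti-triangular, and every anti-diagonal block is $D_uL_F^rh$. The inverse of this block is the block $\partial u/\partial y^{(r)}$ of $D\Lambda^{-1}$, which has bounded width. Hence

$$\mathcal K^{-1}=(D\Lambda\,\mathcal K)^{-1}D\Lambda$$

exists and has bounded width. This proves (K). Moreover $\mathcal D=\ker Dh$, which proves (I).

**Sufficiency.** We project onto the manifold of equilibria along the leaves of $\mathcal D$, show that this projection is finite-hop, and then construct finite-hop coordinates on that manifold.

By the fact on inverses in Section 3, $\mathcal K^{-1}$ is finite-hop. Let $\Omega(z)$ be its last $m$ rows, so that $\ker\Omega=\mathcal D$ and $\Omega X_r=I$.

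*Step 1: The equilibria.* Let $\mathcal E=f^{-1}(0)$. At $e\in\mathcal E$ we have $X_{k+1}=DF\,X_k$, and hence $Df\,\mathbf X=K$. Thus $\mathcal E$ is an $m$-dimensional manifold transverse to $\mathcal D$. Define the finite-hop matrix function

$$\Theta=(I-\mathbf XK^{-1}Df)X_r.$$

Then $\Omega\Theta=I$, and $Df\,\Theta=0$ on $\mathcal E$. So the columns of $\Theta(e)$ form a basis of $T_e\mathcal E$, and $\Theta(e)\Omega(e)$ is the projection onto $T_e\mathcal E$ along $\mathcal D(e)$.

*Step 2: The projection.* Let $\gamma_t$, with $t\in\mathbb R^n$, be the product flow of the columns of $\mathbf X$. By transversality, $(t,e)\mapsto\gamma_t(e)$ is a local diffeomorphism from $\mathbb R^n\times\mathcal E$ to $\mathbb R^{n+m}$. Define $\pi(\gamma_t(e))=e$.

By (I), each factor of $\gamma_t$ preserves $\mathcal D$. The $n$ vectors $\partial\gamma_t(e)/\partial t_j$ therefore lie in $\mathcal D$. They also span $\ker D\pi$, so $\ker D\pi=\mathcal D$. It follows that $\pi\circ\gamma_t=\pi$ for every fixed small $t$.

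Fix $z=\gamma_t(e)$, and let $\Gamma=D\gamma_t(e)$ be the Jacobian with $t$ held fixed. Differentiating $\pi\circ\gamma_t=\pi$ at $e$ gives

$$D\pi(z)=\Theta(e)\,\Omega(e)\,\Gamma^{-1}. \tag{6}$$

Each factor has bounded width, whatever the values of $t$ and $e$. Hence $\pi$ is finite-hop. This argument does not require $t$ to be a finite-hop function of $z$.

Define the finite-hop matrix function

$$C(z)=\Omega(\pi(z))\,D\pi(z)\,X_r(z)=\Omega(e)\Gamma^{-1}X_r(z).$$

The matrix $\Gamma$ maps $\mathcal D(e)$ onto $\mathcal D(z)$, and the image of $I-X_r(z)\Omega(z)$ is $\mathcal D(z)$. Therefore

$$C(z)^{-1}=\Omega(z)\,\Gamma\,X_r(e),$$

which has bounded width.

*Step 3: Coordinates on $\mathcal E$.* We cannot apply Theorem 1 to $f$, because $\mathbf XK^{-1}$ is known to be a right inverse of $Df$ only on $\mathcal E$. We use different defining equations:

$$p_1=(\Omega\circ\pi)\,L_F\pi,\qquad p=(p_1,L_Fp_1,\dots,L_F^{r-1}p_1).$$

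The map $p$ is finite-hop, and it vanishes on $\mathcal E$ because $F$ does.

For $k<r$ we have $D\pi\,X_k=0$, and so

$$Dp_1X_k=(\Omega\circ\pi)\,D\pi\,X_{k+1}.$$

This is zero for $k<r-1$ and equals $C$ for $k=r-1$. By (5) with $d=r-1$, the matrix $Dp\,\mathbf X$ is block anti-triangular with $C$ on the anti-diagonal. Consequently

$$S=\mathbf X\,(Dp\,\mathbf X)^{-1}$$

is a finite-hop right inverse of $Dp$ on a full neighborhood of the origin. For each $e$, the map $t\mapsto p(\gamma_t(e))$ vanishes at $t=0$ and has an invertible Jacobian there. Hence $p^{-1}(0)=\mathcal E$ near the origin.

The columns of $\Theta(0)$ are nonzero vectors of $\ker Dp(0)$, one supported near each input. Every node is within $r$ hops of an input, because $K$ has no zero row. Theorem 1 therefore gives a finite-hop isomorphism $(p,q)$, and we may take $q(0)=0$. Put

$$\iota(y)=(p,q)^{-1}(0,y).$$

The maps $q$ and $\iota$ are finite-hop, and they are mutually inverse between $\mathcal E$ and $\mathbb R^m$.

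*Step 4: The flat output.* Let $h=q\circ\pi$. Then $Dh\,X_k=0$ for $k<r$. By (5), the maps $h,\dots,L_F^{r-1}h$ do not depend on $u$. By (6),

$$Dh\,X_r=Dq(e)\,\Theta(e)\,C(z).$$

Since $\iota\circ q$ is the identity on $\mathcal E$, the inverse of $Dq(e)\Theta(e)$ is $\Omega(e)D\iota(q(e))$. So $Dh\,X_r$ has an inverse of bounded width.

By (5), $D\Lambda\,\mathcal K$ is block anti-triangular with $Dh\,X_r$ on the anti-diagonal. Therefore

$$(D\Lambda)^{-1}=\mathcal K\,(D\Lambda\,\mathcal K)^{-1}$$

has bounded width at every point. The map $\Lambda$ is finite-hop by construction, so it is a finite-hop isomorphism.

**General graphs.** Adjoin the chains $a^{(r)}=\tilde u$, where $a\in\mathbb R^n$ is indexed like $p$. The enlarged network is a product, so it satisfies (I) and (K) exactly when the original one does. The proof of necessity did not use Assumption 2.

The proof of sufficiency used Assumption 2 only to obtain $q$ and $\iota$. The enlarged equilibrium manifold is $\mathcal E\times\mathbb R^n$. With $\tau_a$ the product flow of the columns of $S$, put

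$$q(e,a)=\tau_a(e),\qquad \iota(y)=\big(\tau_{p(y)}^{-1}(y),\ p(y)\big).$$

Since $p\circ\tau_a=p+a$, these are mutually inverse finite-hop maps between $\mathcal E\times\mathbb R^n$ and $\mathbb R^{n+m}$. Steps 1, 2, and 4 now apply to the enlarged network. ∎

For the networks considered in [2], the criterion takes a simple form.

**Corollary 5.** Suppose that the joint dynamics are in pure-feedback form, $\dot x_k=f_k(x_1,\dots,x_{k+1})$ with $x_{r+1}=u$, and that each $M_k=D_{x_{k+1}}f_k$ is invertible. The family is finite-hop linearizable with relative degree $r$ if and only if each $M_k^{-1}$ has bounded width near the origin. Assumption 2 is not needed.

*Proof.* The matrix $K$ is block anti-triangular with anti-diagonal blocks $M_k\cdots M_r$. If (K) holds, then

$$M_k^{-1}=(M_{k+1}\cdots M_r)(M_k\cdots M_r)^{-1}$$

has bounded width. Conversely, take $h=x_1$. Then $D\Lambda$ is block triangular with diagonal blocks $I$ and $M_1\cdots M_k$, so its inverse has bounded width. ∎

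Strongly lower-triangular coupling [2] makes every $M_k$ block diagonal. Theorem 4 also covers couplings that destroy the pure-feedback form. One example is

$$\dot x_1^i=x_2^i+\sum_{j\sim i}\phi'(x_2^i-x_2^j)(x_3^i-x_3^j),\qquad \dot x_2^i=x_3^i,\qquad \dot x_3^i=u^i,$$

which has the flat output $y^i=x_1^i-\sum_{j\sim i}\phi(x_2^i-x_2^j)$.

## 5 Distributed Tracking Controller

A bounded hop count would be of little use if the domain of the controller shrank as the network grew. Uniform data rule this out.

**Proposition 6.** Let Assumption 2 hold. Suppose that (I) and (K) hold on a ball $\|z\|<\delta_0$ common to the family, that the partial derivatives of $f$ of each order are bounded there, and that the entries of $K(0)^{-1}$ are bounded. Then $\Lambda$ and $\Lambda^{-1}$ can be chosen to exist on balls of a common radius, with bounded derivatives of each order.

*Proof.* Call a family of maps *uniform* if its members are defined on a common ball and have bounded derivatives of each order, in the operator norms induced by $\|\cdot\|$. A finite-hop map with bounded partial derivatives is uniform. After the ball is shrunk by a common factor, uniformity is preserved by products, differentiation, composition of maps fixing the origin, and product flows.

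Uniformity is also preserved by inverting a matrix function whose inverse at zero is bounded, or a map whose inverse Jacobian at zero is bounded. Indeed, the constants in the Neumann series and in the Banach space inverse function theorem do not depend on the dimension.

The construction uses boundedly many such operations, so it suffices to check the inversions.

- The matrices $K$, $C$, $Dp\,\mathbf X$, and $D\Lambda$ have bounded inverses at zero, by hypothesis and by the formulas in the proof of Theorem 4.
- The manifold $\mathcal E$ is parametrized by inverting $z\mapsto(f(z),\Omega(0)z)$. The inverse Jacobian at zero is $[\mathbf XK^{-1},\Theta]$.
- In this parametrization, $(t,e)\mapsto\gamma_t(e)$ has Jacobian $[\mathbf X,\Theta]$ at zero. This is $\mathcal K$ times a bounded unit triangular matrix with two diagonal blocks.
- The charts in Steps 1 and 2 of Theorem 1 have bounded dimension. Normalize $\|v\|=1$ and use $v^\perp$ as the flow-box transversal. Complete each block of $p'$ by orthonormal linear coordinates on the kernel of its Jacobian at zero. The inverses are bounded because $S(0)$ is.

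The identities in the proof of Theorem 4 are thus all obtained on balls of a common radius. ∎

Choose a Hurwitz polynomial $s^r+\sum_{l<r}\kappa_ls^l$. Given a reference $y_{\rm ref}$, let $z_{\rm ref}=\Lambda^{-1}(y_{\rm ref},\dots,y_{\rm ref}^{(r)})$. Apply

$$v=y_{\rm ref}^{(r)}-\sum_{l<r}\kappa_l\big(L_F^lh(x)-y_{\rm ref}^{(l)}\big),\qquad u=\Psi\big(h(x),\dots,L_F^{r-1}h(x),v\big), \tag{7}$$

where $\Psi$ is the input block of $\Lambda^{-1}$. Each node evaluates (7) from states and references within a bounded number of hops.

**Corollary 7.** Under the hypotheses of Proposition 6, there are constants $\delta,c,\alpha>0$, common to the family, with the following property. If $\|(y_{\rm ref},\dots,y_{\rm ref}^{(r)})\|\le\delta$ at all times and $\|x(0)-x_{\rm ref}(0)\|\le\delta$, then under (7),

$$\|x(t)-x_{\rm ref}(t)\|\le c\,e^{-\alpha t}\|x(0)-x_{\rm ref}(0)\|.$$

Moreover, the error is identically zero beyond a bounded distance from its initial support.

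*Proof.* The components of $y-y_{\rm ref}$ satisfy decoupled copies of one stable linear equation. The maps $\Lambda$ and $\Lambda^{-1}$ are finite-hop and have a common Lipschitz constant. For small $\delta$ the solution remains in their domain, and both claims follow. ∎

For linear networks, the same design applies to the chains in Theorem 2(d). The completion theorem also eliminates the affine constraint in system level synthesis. For a discrete-time network with delay operator $\lambda$, the finite impulse response closed loops are, up to a one-step shift, the polynomial solutions $Y$ of

$$[\,I-\lambda A,\ -\lambda B\,]\,Y(\lambda)=I \tag{8}$$

(see [8]).

**Corollary 8.** Let Assumption 2 hold, let every node have an input, and let (8) have a polynomial solution $Y_0$ of bounded width. Then there is a polynomial matrix $M$ of bounded width, with $m$ columns, such that $Q\mapsto Y_0+MQ$ is a bijection from polynomial $m\times n$ matrices to polynomial solutions of (8). The solution has bounded width if and only if $Q$ does.

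*Proof.* Let $p$ be the matrix in (8). Its kernel contains $\big(\lambda\operatorname{adj}(I-\lambda A)Be_j,\ \det(I-\lambda A)e_j\big)$. The projection $I-Y_0p$ fixes this vector, so each of its input rows is nonzero. Its columns therefore verify condition 2 of Theorem 1 over $\mathbb R[\lambda]$. Let $M$ be the last $m$ columns of $(p,q)^{-1}$. The inverse of the stated map is $Q=q(Y-Y_0)$. ∎

## 6 Examples

### 6.1 A Nonlinear Obstruction to Locality

On a path with $N$ even, consider

$$\dot x_1^i=a_ix_1^i+x_2^i+x_2^{i-1}+\epsilon\,(x_2^{i-1})^2,\qquad \dot x_2^i=u^i. \tag{9}$$

Here $x_2^0=0$, and $a_i$ is $0$ for odd $i$ and $1$ for even $i$. The coupling is lower-triangular in the sense of [2], so $x_1$ is a flat output. With that output, $u^N$ depends on every node.

For $\epsilon=0$ there is a better choice. Put $y^{2k}=x_2^{2k}$ and $y^{2k-1}=x_1^{2k}-x_1^{2k-1}$, with $y^0=0$. Then

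$$x_1^{2k}=\dot y^{2k-1}-y^{2k}+y^{2k-2},\qquad x_1^{2k-1}=x_1^{2k}-y^{2k-1},\qquad x_2^{2k-1}=\dot x_1^{2k-1}-y^{2k-2}.$$

Two hops suffice for every $N$. No such choice survives the nonlinearity.

**Proposition 9.** For $\epsilon\ne0$, every smooth flat parametrization of (9), of any finite order, has range at least $(N-1)/2$.

*Proof.* Choose a component $y_j$ of the flat output such that $x_1^1$ depends on $y_j$ or one of its derivatives. Let $y_j^{(k)}$ be the highest derivative of $y_j$ on which the vector $x_1$ depends. At a jet where $\partial x_1/\partial y_j^{(k)}\ne0$, vary only $\lambda=y_j^{(k+1)}$. Then $x_1$ is constant, and $\dot x_1$ is affine and nonconstant in $\lambda$.

Let $i_0$ be the first node at which $\dot x_1^i$ is nonconstant. Solving (9) successively for $x_2^1,x_2^2,\dots$ shows that $x_2^i$ is a polynomial in $\lambda$ of degree $2^{i-i_0}$ for every $i\ge i_0$. Hence nodes $1$ and $N$ both depend on $y_j$. ∎

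A feedback linearizable network with a localizable linearization therefore need not be finite-hop flat. In particular, condition (K) cannot be replaced by localizability of the linearization.

### 6.2 A Stack of Quadrotors

Consider the vertical motion of a stack of vehicles of unit mass, with altitudes $\xi^i$ and thrusts $u^i$. As in [2], downwash is proportional to the thrust of the upper vehicle. We keep only the interaction between consecutive vehicles:

$$\ddot\xi^i=u^i-g-c(\xi^{i-1}-\xi^i)\,u^{i-1}. \tag{10}$$

Here $c$ is a smooth positive function, and the last term is absent for $i=1$.

At a hover with gaps $\delta_i=\xi^{i-1}-\xi^i$, put $c_i=c(\delta_i)$ and $\beta_i=-c'(\delta_i)/c_i$. The hover thrusts are $\bar u^1=g$ and $\bar u^i=g+c_i\bar u^{i-1}$. With $k_1=0$ and $k_i=\beta_i(\bar u^i-g)$, the linearization is

$$(s^2+k_i)\xi^i-k_i\xi^{i-1}-u^i+c_iu^{i-1}=0.$$

Eliminating velocities is a nodewise polynomial operation, so condition (b) of Theorem 2 can be tested on this system.

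For $i<N$, the column of $u^i$ is $-e_i+c_{i+1}e_{i+1}$. Adding $k_{i+1}/c_{i+1}$ times this column to the column of $\xi^i$ gives

$$(s^2-\mu_i)e_i,\qquad \mu_i=\beta_{i+1}\bar u^i-k_i.$$

**Equal gaps.** Here $c_i=\bar c$ and $\beta_i=\beta$, so every $\mu_i$ equals $\beta g$. At $s^2=\beta g$, the row vector $(\bar c^{-i})_i$ annihilates the columns of all nodes $i<N$, but it does not annihilate $e_1$. Every polynomial right inverse therefore has width $N-1$.

A finite-hop flat output of (10) would linearize to one of the linearized system. By Theorem 2, the nonlinear stack is not finite-hop flat at an evenly spaced hover, for any choice of flat output.

**Alternating gaps.** Suppose that the $\beta_i$ alternate between two distinct values. For $i\le N-2$,

$$\mu_i-\mu_{i+1}=(\beta_{i+1}-\beta_i)(\bar u^i+\bar u^{i+1}-g)\ne0,$$

where $\beta_1$ is defined by continuing the alternation. The columns of nodes $i$ and $i+1$ generate both $(s^2-\mu_i)e_i$ and $(s^2-\mu_{i+1})e_i$, and hence $e_i$. The last two thrust columns generate $e_{N-1}$ and $e_N$. By Theorem 2, the linearized stack is finite-hop flat.

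## 7 Conclusion

On bounded-degree hyperfinite graphs, a linear network has finite-hop flat outputs exactly when it is localizable. A nonlinear network is finite-hop linearizable near an equilibrium, with a common relative degree, exactly when it satisfies the classical conditions and its controllability matrix has an inverse of bounded width. Neither result needs triangular coupling or a candidate output.

We do not know whether hyperfiniteness can be dropped without adding auxiliary variables. Theorem 4 does not cover unequal controllability indices or operating points away from equilibrium. Nor does it characterize nonlinear finite-hop flatness under general dynamic feedback, where Proposition 9 shows that the linearization at the equilibrium cannot decide the question.

## Appendix: Proof of Lemma 1

It suffices to find, in every nonempty set $U$ of nodes, a nonempty $W\subseteq U$ of bounded diameter such that

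$$Z(W)=\{j\in U\setminus W:\operatorname{dist}(j,W)\le\ell\}$$

has at most $\varepsilon|W|$ elements. We then remove $W\cup Z(W)$ and repeat. Every later set is more than $\ell$ hops from $W$.

Let $b$ bound the size of a ball of radius $\ell$, and put $\eta=\varepsilon/(2b^3)$. Let $H$ be the subgraph induced by the nodes within $\ell$ hops of $U$, so that $|H|\le b|U|$. By Assumption 2, deleting a set $P$ of at most $\eta b|U|$ nodes splits $H$ into components of bounded size.

Let $U'$ consist of the nodes of $U$ that are more than $\ell$ hops from $P$. Then

$$|U\setminus U'|\le\eta b^2|U|\le|U|/2.$$

Group the nodes of $U'$ by their component in $H\setminus P$. Each group has bounded diameter. Two nodes of $U'$ at distance at most $\ell$ are joined by a path in $H$ that avoids $P$, so they belong to the same group. Hence $Z(W)\subseteq U\setminus U'$ for each group $W$.

Each node lies in $Z(W)$ for at most $b$ groups. Therefore

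$$\sum_W|Z(W)|\le\eta b^3|U|=\frac{\varepsilon}{2}|U|\le\varepsilon|U'|=\varepsilon\sum_W|W|,$$

and some group satisfies $|Z(W)|\le\varepsilon|W|$. ∎
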